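# Reconstruction Robustness Without Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a model developer need secret randomness to stop an informed adversary from reconstructing a training point? Existing guarantees against this adversary come from noise, and they disappear when the seed is known. We show that secret randomness is unnecessary. On finite domains, every reconstruction-robust mechanism has a deterministic version that is accurate on all datasets and increases the attack's success probability by only a polynomial factor. Every learning task solvable with differential privacy can be solved, with a constant factor more samples and a public seed, so that no attack does better than twice blind guessing. We also give a deterministic polynomial-time replacement for Gaussian noise, with a matching attack showing that no randomized mechanism has a better reconstruction threshold.

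**Index Terms:** reconstruction attacks, differential privacy, derandomization, polar codes

## I. Introduction

Balle, Cherubin and Hayes [1] study an *informed adversary*, who knows the training algorithm and all training records but one. They recover the missing record from convex models and neural networks. As a mitigation they define reconstruction robustness (ReRo) and derive it from differential privacy (DP): under $\epsilon$-DP, an attack succeeds with probability at most $e^\epsilon\kappa$, where $\kappa$ is the success probability of the best blind guess.

Their threat model allows the adversary to know the random seed, for instance because it was hard-coded. Their mitigation does not survive this. An adversary with the seed of a Gaussian mechanism subtracts the noise and attacks the exact statistic. Later analyses [2]–[5] also rely on hidden noise.

Against informed membership inference, hidden randomness is indispensable. We ask whether it is also indispensable against reconstruction, and find that it is not. The developer can instead choose an output that, for each record, lies in a short list computable from the other records.

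### A. Overview of Contributions and Paper Outline

Section II sets up the threat model. Section III gives three general transformations.

- Any ReRo mechanism on $\mathcal Z^n$ can be made deterministic at the cost of a factor $O(n\log^2|\mathcal Z|)$ in attack success (Theorem 1).
- Any $(\epsilon,\frac1{4n})$-DP mechanism can be made deterministic with attack success $O(n\log|\mathcal Z|)\,e^\epsilon\kappa$, for all priors and error functions at once (Theorem 2).
- For small $\epsilon$ and $n\delta$, a public seed reduces this to $2\kappa$, which is optimal (Theorem 3).

Section IV gives an efficient construction. It releases a $d$-dimensional statistic within $\tau$ times its sensitivity, and attack success is at most $(1+\tau^{-2})^{d/2}e^{o(d)}\kappa$ for polynomial $n$ (Theorem 4). The exponent is optimal even among randomized mechanisms (Theorem 5). Section V describes the limits of derandomization. Proofs are in the appendix.

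## II. Informed Adversaries Who Know the Seed

### A. Threat Model

A mechanism maps a dataset $D\in\mathcal Z^n$ to an output in $\Theta$. A *fixed dataset* $D_-$ consists of a position and the records in the other $n-1$ positions. We write $D_z$ for its completion by a target $z$. Logarithms are natural, and norms are Euclidean unless marked.

**Definition 1** ([1]). A mechanism $M$ is $(\eta,\gamma)$-ReRo with respect to a prior $\pi$ and an error function $\ell$ if, for every $D_-$ and every attack $R:\Theta\to\mathcal Z$,
$$\mathbb P_{Z\sim\pi}\big[\ell(Z,R(M(D_Z)))\le\eta\big]\le\gamma .$$
The *baseline* is $\kappa=\sup_{\hat z}\mathbb P_{Z\sim\pi}[\ell(Z,\hat z)\le\eta]$.

We apply this definition unchanged to deterministic mechanisms. The attack is computationally unbounded, so it can rerun training on every candidate target. In particular, hashing the dataset to obtain a seed gives no guarantee.

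**Definition 2.** A deterministic mechanism $A$ is *$k$-predictable* if $|\{A(D_z):z\in\mathcal Z\}|\le k$ for every $D_-$.

The next lemma restates a standard fact from quantitative information flow [6], [7].

**Lemma 1.** *A deterministic mechanism is $k$-predictable if and only if it is $(\eta,k\kappa)$-ReRo for all $\pi$, $\ell$ and $\eta$. Post-processing does not increase $k$, and under adaptive composition the bounds multiply.*

To describe utility, we give each dataset a set $\mathcal G(D)\subseteq\Theta$ of *acceptable* outputs, such as the models with small empirical risk. A mechanism is *useful* if $\mathbb P[M(D)\in\mathcal G(D)]\ge1/2$ for every $D$.

### B. Relation to Membership Inference

A non-constant deterministic mechanism separates some pair of neighboring datasets, so informed membership inference on that pair succeeds with certainty. This is consistent with Lemma 1, since a uniform prior on two candidates has $\kappa=1/2$. Our guarantees concern the high-uncertainty priors of [1], for which $\kappa=e^{-\Omega(d)}$. As in [1], the prior describes what remains unknown after the adversary has seen $D_-$.

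### C. Further Related Work

Guarantees for exact releases are known when the adversary is uncertain about many records [8], [9]. An informed adversary has no such uncertainty. Canonne, Su and Vadhan [10] reduce the number of random bits needed for DP, but those bits remain secret. Cohen et al. [11] ask whether adaptive data analysis needs randomness, and give attacks on deterministic mechanisms.

The closest information-theoretic results show that making one sender's randomness public costs little Shannon information [12], [13]. They concern a fixed input distribution and do not preserve exponentially small success probabilities. We need to preserve these for all fixed datasets and all positions simultaneously.

Bun et al. [14] turn DP algorithms into replicable ones, which also use a shared seed. Their sample overhead is nearly quadratic, and they prove that it must be. Theorem 3 shows that protection against reconstruction needs only a constant factor.

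## III. A General Derandomization

In this section $\mathcal Z$ and $\Theta$ are finite and $|\mathcal Z|\ge2$. The size of $\Theta$ enters no bound. Put
$$L=\lceil4\log(2n|\mathcal Z|^n)\rceil=O(n\log|\mathcal Z|).$$

### A. From Randomized to Deterministic ReRo

Our first result assumes nothing about why the mechanism is robust.

**Theorem 1.** *Let $M$ be useful and $(\eta,\gamma)$-ReRo with respect to $\pi$ and $\ell$. There is a deterministic $A$, with $A(D)\in\mathcal G(D)$ for every $D$, that is $(\eta,\gamma')$-ReRo with respect to $\pi$ and $\ell$, where*
$$\gamma'=2L(2+\log|\mathcal Z|)\,\gamma .$$

Thus a guarantee $\gamma=e^{-\Omega(d)}$ keeps its exponent whenever a dataset can be written in $e^{o(d)}$ bits. The proof implements $M$ by rejection sampling from a common list of proposals, as in correlated sampling [15]. It then fixes one list for all datasets, as in Adleman's theorem [16]. The main step is to bound what the adversary gains from knowing that list.

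### B. From DP to Deterministic ReRo

The mechanism in Theorem 1 depends on the prior. Starting from DP removes this dependence.

**Theorem 2.** *Let $M$ be useful and $(\epsilon,\delta)$-DP with $\delta\le1/(4n)$. There is a deterministic $3Le^\epsilon$-predictable mechanism $A$ with $A(D)\in\mathcal G(D)$ for every $D$.*

The resulting bound $\gamma=3Le^\epsilon\kappa$ has no additive $\delta$. The construction discards outputs that become much less likely when some record is replaced by a dummy. A similar pointwise minimum of output distributions is used in [17] to study private PAC learning.

Since $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [18], we obtain the following.

**Corollary 1.** *Every useful $\rho$-zCDP mechanism has a deterministic, always acceptable version that is $(\eta,\gamma)$-ReRo for all $\pi$, $\ell$ and $\eta$, with*
$$\gamma=3L\,\kappa\,e^{\rho+2\sqrt{\rho\log 4n}} .$$

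This can be stronger than the guarantee for the original mechanism. With $h=\log(1/\kappa)$, the bound in [1] is $e^{-(\sqrt h-\sqrt\rho)^2}$. At $\rho=h/4$ this is $\kappa^{1/4}$, whereas Corollary 1 gives $\kappa^{3/4-o(1)}$ when $\log L=o(h)$.

### C. One Bit with a Public Seed

Suppose now that the developer draws a seed $\omega$ and publishes it. We require robustness for *every* seed, so the randomness serves only utility.

**Theorem 3.** *Let $M$ be $(\epsilon,\delta)$-DP. There is a seeded mechanism $A_\omega:\mathcal Z^n\to\Theta\cup\{\bot\}$ such that:*

1. *for every $\omega$, $A_\omega$ is $2$-predictable, and hence $(\eta,2\kappa)$-ReRo for all $\pi$, $\ell$ and $\eta$;*
2. *for every $D$, the law of $A_\omega(D)$ is within total variation $2\epsilon+2n\delta$ of the law of $M(D)$.*

The mechanism releases a model only if replacing any one record by a dummy would produce the same model. It resembles propose-test-release [19], but the test has no noise. The informed adversary can compute the model in advance and learns only whether it was released. The factor 2 is optimal, because a $1$-predictable mechanism is constant.

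For learning from i.i.d. data, a small $\epsilon$ is cheap. Running a $(1,\delta)$-DP algorithm on $n$ of $N$ records, drawn without replacement, is $(2n/N,\delta n/N)$-DP [20] and leaves its output law unchanged. Theorem 3 then gives the next statement.

**Corollary 2.** *If a $(1,\delta)$-DP algorithm solves a task from $n$ i.i.d. samples, then an algorithm that is $2$-predictable for every seed solves it from $N\ge n$ samples, with additional failure probability at most $4n/N+2n\delta$.*

## IV. Efficient Deterministic Mechanisms

The preceding constructions can take exponential time. We now give an efficient one for vector statistics. From here on $\mathcal Z$ may be infinite.

### A. Replacing Gaussian Noise

A statistic $f:\mathcal Z^n\to\mathbb R^d$ has *leave-one-out sensitivity 1* if there are functions $f_1,\dots,f_n$ such that $f_i$ does not depend on record $i$ and $\|f(D)-f_i(D)\|\le1$ for all $D$.

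**Theorem 4.** *There are absolute constants $C,c>0$ with the following property. For all $n$, $d$ and $\tau\ge1/d$, there is a public table and a deterministic algorithm that maps $f(D),f_1(D),\dots,f_n(D)$ to an output $A(D)$ in $\mathrm{poly}(n,d)$ arithmetic operations. For every $f$ of leave-one-out sensitivity 1, it satisfies $\|A(D)-f(D)\|\le\tau$ for all $D$, and $A$ is $k$-predictable with*
$$\log k\le\frac d2\log(1+\tau^{-2})+Cd^{1-c}\log(2n).$$
*The table depends only on $n,d,\tau$. A polynomial-time sampler produces a valid one with probability at least $1-2^{-d}$.*

The table is a list of seeds. Each seed proposes a perturbed value of $f(D)$. The algorithm releases the first proposal that is accurate and has a short description given $f_i(D)$, for every $i$. A bad table can cause an abort, but cannot violate the bound on $k$.

The proposals come from simulating a noisy channel with polar codes [21], an idea of Sriramu et al. [23]. Polar compression with side information at the decoder is due to Korada and Urbanke [22]. Here a single output must serve $n$ decoders with different side information, on every input.

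*a) Convex models.* Suppose training minimizes a sum of convex $G$-Lipschitz losses plus $\lambda\|\theta\|^2$. By strong convexity, deleting a record moves the minimizer by at most $G/(2\lambda)$. Theorem 4 releases a model within $\tau G/(2\lambda)$ of the minimizer, with $\gamma\le\kappa\,e^{d/(2\tau^2)+o(d)}$ for polynomial $n$. This covers regularized logistic regression with bounded features, which [1] attacks in closed form.

*b) Gradient descent.* For any model with $d$ parameters, apply Theorem 4 to the sum of unit-clipped gradients in each of $T$ steps. By Lemma 1, the whole trajectory is $k$-predictable with
$$\log k\le\rho+CTd^{1-c}\log(2n),\qquad \rho=\frac{Td}{2\tau^2}.$$
Here $\rho$ is exactly the zCDP parameter, under removal of a record, of Gaussian noise with mean squared norm $\tau^2$ per step. The second term is $o(\rho)$ when $\tau^2\log(2n)=o(d^c)$.

### B. A Matching Attack

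Let $\mathcal Z$ be the unit ball of $\mathbb R^d$ and let $f(D)=\sum_iz_i$. As in [1], take the uniform prior and Euclidean error, so that $\kappa\le\eta^d$. Put
$$\eta_*=\frac{\tau}{\sqrt{1+\tau^2}} .$$

**Theorem 5.** *Let $M$ be any mechanism, possibly using secret randomness, with $\mathbb E\|M(D)-f(D)\|^2\le\tau^2$ for all $D$. If $M$ is $(\eta,\gamma)$-ReRo, then*
$$\gamma\ge1-(1+n^{-1/2})\,\eta_*^2/\eta^2 .$$
*If $M$ is $(\eta,k\kappa)$-ReRo for every $\eta$, then*
$$\log k\ge\frac d2\log(1+\tau^{-2})-\frac d{2\sqrt n}-\log(2d+2).$$

Together, Theorems 4 and 5 locate the threshold exactly.

**Corollary 3.** *Fix $\tau$ and $\eta$, and let $n,d\to\infty$ with $n\le\mathrm{poly}(d)$. If $\eta<\eta_*$, the deterministic mechanism of Theorem 4 is $(\eta,e^{-\Omega(d)})$-ReRo. If $\eta>\eta_*$, no mechanism with mean squared error at most $\tau^2$ is $(\eta,o(1))$-ReRo.*

The list size in Theorem 4 cannot be reached by quantizing the statistic alone. This follows from the volume argument that Vander Woude et al. [25] use for rounding schemes.

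**Proposition 1.** *Let $n\ge3$, and suppose $A(D)=Q(\sum_iz_i)$ for a measurable $Q$ with $\|Q(s)-s\|\le\tau$ for all $s$. If $A$ is $k$-predictable, then $\log k\ge d\log(1+1/\tau)-d/(n-2)$.*

For large $\tau$, inspecting the individual records therefore lowers $\log k$ from about $d/\tau$ to about $d/(2\tau^2)$.

## V. What Does Derandomization Cost?

Some loss in Section III is unavoidable, and so is the condition on $\delta$.

**Proposition 2.** *(a) The loss factors in Theorems 1 and 2 cannot be made smaller than $\log_2|\mathcal Z|$. (b) There is a task with a useful $(0,1/n)$-DP mechanism for which every always acceptable $k$-predictable mechanism has $k\ge|\mathcal Z|/n$.*

The general transformations also cannot preserve efficiency. We use the rerandomization task with which [14] separates DP from replicability.

**Proposition 3.** *Under the quadratic residuosity assumption, there is a task with a polynomial-time $(2/n)$-DP mechanism that is acceptable with probability at least $3/4$, and with the following property. For polynomially bounded $n$ and $k$, no polynomial-time seeded mechanism is both $k$-predictable for every seed and acceptable with probability at least $2/3$ on every dataset.*

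## VI. Conclusions

Reconstruction by an informed adversary can be prevented even when everything except the target is public. For vector sums, determinism costs nothing in the reconstruction threshold.

Our efficient mechanism is an asymptotic result: the constant $c$ is small, and we have not made it practical. We also do not know whether the factor $n$ in Theorems 1 and 2 is necessary.

## Appendix: Proofs

### A. General Derandomization

**Proof of Lemma 1.** Given $D_-$, an attack on a $k$-predictable mechanism has at most $k$ possible guesses. Each is within error $\eta$ of $Z$ with probability at most $\kappa$.

Conversely, suppose $k+1$ targets give distinct outputs. Under the uniform prior on them, exact reconstruction always succeeds, although $k\kappa<1$.

Post-processing cannot add outputs. In a composition, each possible history has at most as many continuations as the next mechanism's bound. ∎

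Write $p(\theta|D)=\mathbb P[M(D)=\theta]$.

**Lemma 2.** *Let $q(\theta|D)\in[0,1]$ satisfy $\sum_{\theta\in\mathcal G(D)}q(\theta|D)\ge1/4$ for all $D$. For each $D_-$, let $X_{D_-}:\Theta\times[0,1]\to[0,1]$ satisfy $\sum_\theta\int_0^1X_{D_-}(\theta,u)\,du\le m$. Then there is a finite list of pairs $(\theta_t,u_t)$ such that:*

- *(i) every $D$ has an index $t$ with $\theta_t\in\mathcal G(D)$ and $u_t\le q(\theta_t|D)$;*
- *(ii) every $D_-$ has $\sum_tX_{D_-}(\theta_t,u_t)\le L(2m+1)$.*

*Proof.* Draw $L|\Theta|$ independent uniform pairs. For a given $D$, (i) fails with probability at most $e^{-L/4}$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp\sum_tX_{D_-}(\theta_t,u_t)\le e^{2Lm}$. Hence (ii) fails for a given $D_-$ with probability at most $e^{-L}$. Finally, $|\mathcal Z|^ne^{-L/4}+n|\mathcal Z|^{n-1}e^{-L}<1$. ∎

In the next two proofs, $A(D)$ is $\theta_t$ for the first $t$ satisfying (i). It is always acceptable.

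**Proof of Theorem 1.** Constant attacks show that $\kappa\le\gamma$. If $\gamma=0$, then $\kappa=0$ and any acceptable choice of outputs works, so assume $\gamma>0$. Let $\mathcal Z'=\{z:\pi(z)\ge\gamma/|\mathcal Z|\}$. Its complement has prior mass at most $\gamma$.

Fix $D_-$ and define
$$g(\theta)=\max_{\hat z}\sum_{z:\,\ell(z,\hat z)\le\eta}\pi(z)\,p(\theta|D_z),$$
$$X_{D_-}(\theta,u)=\frac1\gamma\max_{\hat z}\ \pi\{z\in\mathcal Z':\ \ell(z,\hat z)\le\eta,\ p(\theta|D_z)\ge u\}.$$
The best attack on $M$ succeeds with probability $\sum_\theta g(\theta)$, so this sum is at most $\gamma$.

We have $X_{D_-}\le\kappa/\gamma\le1$, and Markov's inequality gives $X_{D_-}(\theta,u)\le g(\theta)/(\gamma u)$. Every nonzero value of $X_{D_-}$ is at least $1/|\mathcal Z|$, so it vanishes for $u>g(\theta)|\mathcal Z|/\gamma$. Therefore
$$\int_0^1X_{D_-}(\theta,u)\,du\le\int_0^{g(\theta)|\mathcal Z|/\gamma}\min\Big\{1,\frac{g(\theta)}{\gamma u}\Big\}du=\frac{g(\theta)}\gamma(1+\log|\mathcal Z|).$$
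Apply Lemma 2 with $q=p$ and $m=1+\log|\mathcal Z|$.

Suppose an attack $R$ on $A$ succeeds at $z\in\mathcal Z'$, and $D_z$ selects index $t$. Then $z$ lies in the set defining $X_{D_-}(\theta_t,u_t)$, with $\hat z=R(\theta_t)$. The success probability is therefore at most
$$\gamma+\gamma\sum_tX_{D_-}(\theta_t,u_t)\le\gamma+\gamma L(3+2\log|\mathcal Z|)\le\gamma' .\qquad∎$$

**Proof of Theorem 2.** Fix a dummy $z_0\in\mathcal Z$, and let $D^{(i)}$ be $D$ with record $i$ replaced by $z_0$. Put
$$q(\theta|D)=\min\big\{p(\theta|D),\ e^\epsilon p(\theta|D^{(1)}),\dots,e^\epsilon p(\theta|D^{(n)})\big\}.$$
By DP,
$$\sum_\theta\big(p(\theta|D)-q(\theta|D)\big)\le\sum_{i=1}^n\sum_\theta\big(p(\theta|D)-e^\epsilon p(\theta|D^{(i)})\big)_+\le n\delta. \tag{1}$$
Thus $q(\cdot|D)$ gives $\mathcal G(D)$ mass at least $1/4$.

Apply Lemma 2 with $X_{D_-}(\theta,u)=\mathbf 1[u\le e^\epsilon p(\theta|D_{z_0})]$ and $m=e^\epsilon$. For every $z$ we have $q(\theta|D_z)\le e^\epsilon p(\theta|D_{z_0})$, so the pair selected by $D_z$ has $X_{D_-}=1$. There are at most $L(2e^\epsilon+1)\le3Le^\epsilon$ such pairs. ∎

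**Proof of Theorem 3.** We may assume $2\epsilon+2n\delta<1$, since otherwise a constant mechanism works. The seed is an infinite sequence of independent uniform pairs $(\theta_t,u_t)\in\Theta\times[0,1]$. Let $B_\omega(D)$ be $\theta_t$ for the first $t$ with $u_t\le p(\theta_t|D)$, or $\bot$ if there is none. Then $B_\omega(D)$ has the law of $M(D)$.

Set $A_\omega(D)=B_\omega(D)$ if $B_\omega(D^{(i)})=B_\omega(D)$ for all $i$, and $A_\omega(D)=\bot$ otherwise. For every $\omega$, $D_-$ and $z$ we have $A_\omega(D_z)\in\{B_\omega(D_{z_0}),\bot\}$. This proves the first claim.

Let $p_0,\dots,p_n$ be the output laws of $M$ on $D,D^{(1)},\dots,D^{(n)}$. The first pair accepted by any of these datasets is accepted by all of them with probability
$$\frac{\sum_\theta\min_ip_i(\theta)}{\sum_\theta\max_ip_i(\theta)} .$$
Since $\min_ip_i\ge e^{-\epsilon}q(\cdot|D)$, (1) shows that the numerator is at least $e^{-\epsilon}(1-n\delta)$. Since $\max_ip_i\le e^\epsilon p_0+\sum_{i\ge1}(p_i-e^\epsilon p_0)_+$, the denominator is at most $e^\epsilon+n\delta$. Hence $A_\omega(D)=B_\omega(D)$ with probability at least
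$$e^{-2\epsilon}\,\frac{1-n\delta}{1+n\delta}\ge1-2\epsilon-2n\delta .\qquad∎$$

### B. The Efficient Mechanism

For $b$ a power of two, the polar transform is an invertible $b\times b$ matrix $\Gamma_b$ over $\mathbb F_2$. For a random bit vector $B$, put $U=B\Gamma_b$. We use two published facts.

**(P1)** If the bits of $B$ are independent with given biases, then $\mathbb P[U_j=1\mid U_{<j}]$ can be computed in $O(b\log b)$ arithmetic operations [21].

**(P2)** Let $(B_1,Y_1),\dots,(B_b,Y_b)$ be i.i.d., with $B_1$ uniform and $Y_1$ taking finitely many values. Put $p_j=\mathbb P[U_j=1\mid U_{<j},Y]$ and $\zeta_j=2\,\mathbb E\sqrt{p_j(1-p_j)}$. Doubling $b$ replaces each value $\zeta$ in this list by two values $\zeta^2$ and $\zeta^-$, where $\zeta\sqrt{2-\zeta^2}\le\zeta^-\le\zeta(2-\zeta)$ [21], [22].

The following consequence is known [24]. We include its short proof. Let $\phi(\zeta)=\sqrt{\zeta(1-\zeta)}$.

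**Lemma 3.** *There is an absolute $\nu\in(0,1)$ such that $\frac1b\sum_j\phi(\zeta_j)\le b^{-\nu}$.*

*Proof.* We have $\phi(\zeta^2)=\phi(\zeta)\sqrt{\zeta(1+\zeta)}$. From $1-(\zeta^-)^2\le(1-\zeta^2)^2$ and $\zeta^-\ge\zeta$ we get $1-\zeta^-\le(1-\zeta)(1-\zeta^2)$. Hence $\phi(\zeta^-)\le\phi(\zeta)\sqrt{(2-\zeta)(1-\zeta^2)}$.

By concavity, the mean of the two square-root factors is at most $\sqrt{1-\zeta^2(1-\zeta)/2}$, which is below 1 on $(0,1)$. At both endpoints the mean equals $1/\sqrt2$. By continuity it is at most $2^{-\nu}$ on $[0,1]$ for some $\nu\in(0,1)$. Induction on $\log_2b$ finishes the proof. ∎

**Proof of Theorem 4.** Let $b$ be a power of two in $(\sqrt d,2\sqrt d]$. Pad all vectors with zeros so that $b$ divides $d$, and discard the extra coordinates at the end. This changes the claimed bound by $O(\sqrt d\log(2d))$.

*Step 1: discretization.* Put $\sigma=d$ and $a=\sigma(\sqrt d+3)/\tau$. Let $x,y_i\in\mathbb Z^d$ be the coordinatewise roundings of $af(D)$ and $af_i(D)$. Then
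$$\|x-y_i\|\le a+\sqrt d,\qquad\|x-y_i\|_\infty\le a+1 .$$
Let $E$ have i.i.d. coordinates distributed as $\mathrm{Bin}(4\sigma^2,\frac12)-2\sigma^2$. We will generate $v=x+E$ and propose $v/a$.

Each coordinate of $E$ has mean zero, variance $\sigma^2$ and fourth moment at most $3\sigma^4$. By Chebyshev's inequality for $\|E\|^2$, with probability at least $7/8$,
$$\|v-x\|\le\sigma(\sqrt d+2). \tag{2}$$
Since $\|x-af(D)\|\le\sigma$, (2) implies $\|v/a-f(D)\|\le\tau$.

Choose $r=O(\log d)$ with $2^{r-1}>2\sigma^2+a+1$. Then $v\bmod2^r$ determines $v$, given either $x$ or any $y_i$.

*Step 2: a reference law that ignores record $i$.* Put $s^2=\sigma^2+(a+\sqrt d)^2/d$. Then $\mathbb E\|v-y_i\|^2\le ds^2$ and $s/\sigma\le(1+4/\sqrt d)\sqrt{1+\tau^{-2}}$.

Let $E'$ have i.i.d. coordinates on the integers $w\in(-2^{r-1},2^{r-1}]$, with probabilities proportional to $e^{-w^2/(2s^2)}$. The normalizing sum is at most $1+\sqrt{2\pi}\,s$. Each coordinate of $E$ has entropy $\frac12\log(2\pi e\sigma^2)+O(\sigma^{-2})$ [26]. Therefore
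$$\begin{aligned}\mathrm{KL}(x+E\,\|\,y_i+E')&\le d\log(1+\sqrt{2\pi}\,s)+\frac d2-\frac d2\log(2\pi e\sigma^2)+O(1)\\&\le\frac d2\log(1+\tau^{-2})+O(\sqrt d).\end{aligned}\tag{3}$$

*Step 3: generating $v$ from a seed.* A seed consists of a uniform $t\in(\mathbb Z/2^r\mathbb Z)^d$ and independent uniform numbers $\omega_1,\dots,\omega_{rd}\in[0,1]$.

For an integer vector $w$, define $U(w)\in\{0,1\}^{rd}$ as follows. Split $(w+t)\bmod2^r$ into blocks of $b$ coordinates. In each block, for each level $l=1,\dots,r$, apply $\Gamma_b$ to the vector of $l$-th binary digits. Order the resulting bits by block, then level, then position. This map is a bijection on residues modulo $2^r$.

Given $t$, let $p_j$ and $q_{ij}$ be the conditional probabilities that bit $j$ equals 1, given the earlier bits, under the laws of $U(x+E)$ and $U(y_i+E')$ respectively. Under both laws the blocks are independent, and the digits at one level are independent given the lower levels. By (P1), all these probabilities can be computed in polynomial time.

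Generate $u_j=\mathbf 1[\omega_j<p_j]$ in order, and recover $v$ from $U(v)=u$ and $x$. Then $v$ has exactly the law of $x+E$ and is independent of $t$.

*Step 4: most bits follow the seed or have low entropy.* Fix a block and a level $l$. For each coordinate, let $B$ be the $l$-th digit of $(v+t)\bmod 2^r$. Let $Y$ consist of $(x+t)\bmod2^r$ and the lower digits of $(v+t)\bmod 2^r$. Since $t$ is uniform, these pairs are i.i.d., $B$ is uniform, and their law does not depend on $x$. The numbers $p_j$ are thus those of (P2), and Lemma 3 applies.

Let
$$m_j=\mathbb P\big[u_j\ne\mathbf 1[\omega_j<\tfrac12]\big]=\mathbb E|p_j-\tfrac12|,$$
which does not depend on the input. From $2\sqrt{p(1-p)}\le1-2(p-\frac12)^2$ we get $m_j\le\sqrt{1-\zeta_j}$.

Put $\beta=b^{-\nu/2}/2$, and fix any set $F$ with
$$\{j:m_j\le\beta/2\}\subseteq F\subseteq\{j:m_j\le\beta\}.$$
For $j\notin F$ we have $\sqrt{1-\zeta_j}>\beta/2$, so $\zeta_j\le2\phi(\zeta_j)/\beta$. The binary entropy satisfies $h(p)\le2\sqrt{p(1-p)}$. Lemma 3 now gives
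$$\sum_{j\notin F}\mathbb E\,h(p_j)\le\sum_{j\notin F}\zeta_j\le2rd\,b^{-\nu}/\beta=8rd\beta. \tag{4}$$

*Step 5: short descriptions.* Define a distribution $Q_i$ on $\{0,1\}^{rd}$ bit by bit.

- For $j\in F$, bit $j$ equals $\mathbf 1[\omega_j<\frac12]$ with probability $1-\beta$.
- For $j\notin F$, bit $j$ equals 1 with probability $(1-\frac1d)q_{ij}+\frac1{2d}$.

This distribution depends only on the seed and $y_i$. Let $H_i=-\log Q_i(u)$.

A bit in $F$ contributes at most $\beta\log(1/\beta)+2\beta$ to $\mathbb EH_i$. Any other bit contributes at most $\mathbb E\,h(p_j)+\mathbb E\,\mathrm{KL}(p_j\|q_{ij})+2/d$, where the divergence is between Bernoulli laws. These divergences are nonnegative. By the chain rule, their expected sum over all $j$ is the divergence in (3). With (4),
$$\mathbb EH_i\le\frac d2\log(1+\tau^{-2})+O(d^{1-\nu/4}\log^2d).$$

Moreover, $H_i$ is a sum of $d/b$ independent block contributions, each in $[0,rb\log(2d)]$. By Hoeffding's inequality, with probability at least $1-1/(4n)$ it exceeds its mean by at most $O(d^{3/4}\log^2d\,\sqrt{\log(2n)})$.

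Take $c=\nu/5$ and
$$H=\frac d2\log(1+\tau^{-2})+C'd^{1-c}\log(2n)$$
for a large absolute constant $C'$. Say that a seed *passes* if (2) holds and $H_i\le H$ for every $i$. This can be checked in polynomial time. On every input, a random seed passes with probability at least $1-\frac18-\frac14>\frac12$.

*Step 6: the table.* Whether a seed passes depends on the input only through $x,y_1,\dots,y_n$ modulo $2^r$. There are at most $2^{rd(n+1)}$ such tuples. Draw $K=2rd(n+1)$ seeds. Except with probability $2^{-rd(n+1)}$, every input has a passing seed.

The table consists of these seeds and $F$. A valid $F$ is found by estimating each $m_j$ within $\beta/4$ by simulation and thresholding at $3\beta/4$. Polynomially many trials make the failure probability at most $2^{-d-1}$.

The algorithm outputs $v/a$ for the first passing seed, and $\bot$ if there is none. With a valid table it is accurate on every input.

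Finally, fix $D_-$ with missing position $i$. This fixes $y_i$. For each seed, at most $e^H$ strings $u$ have $Q_i(u)\ge e^{-H}$, and each determines $v$. For any table there are therefore at most $Ke^H+1$ outputs, which gives the stated bound. ∎

### C. Lower Bounds

**Proof of Theorem 5.** Draw all records independently from the uniform prior, and let $e=M(D)-f(D)$. The adversary missing record $i$ guesses
$$\hat z_i=\frac{M(D)-\sum_{j\ne i}z_j}{1+\tau^2},\qquad\text{so that}\qquad\hat z_i-z_i=\frac{e-\tau^2z_i}{1+\tau^2}.$$
Projecting the guess onto the unit ball can only reduce its error.

Since $\mathbb E\|f(D)\|^2\le n$, Cauchy–Schwarz gives $|\frac1n\sum_i\mathbb E\langle e,z_i\rangle|\le\tau/\sqrt n$. Hence
$$\frac1n\sum_i\mathbb E\|\hat z_i-z_i\|^2\le\frac{\tau^2+\tau^4+2\tau^3/\sqrt n}{(1+\tau^2)^2}\le\eta_*^2(1+n^{-1/2}).$$
For some fixed dataset, the conditional mean squared error obeys the same bound. Markov's inequality proves the first claim.

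For the second, take $\eta^2=\eta_*^2(1+n^{-1/2})(1+1/d)$. The first claim gives $k\eta^d\ge1/(d+1)$. Taking logarithms completes the proof. ∎

**Proof of Proposition 1.** Let $B_r$ be the open ball of radius $r$ about the origin. Every point of $B_{n-1}$ is a sum of $n-1$ records, so $Q$ takes at most $k$ values on each unit ball centered there. In particular, only finitely many cells $V_\theta=Q^{-1}(\theta)\cap B_{n-2}$ are nonempty.

Each cell has volume at most that of $B_\tau$. By the Brunn–Minkowski inequality, $\mathrm{Vol}(V_\theta+B_1)\ge(1+1/\tau)^d\,\mathrm{Vol}(V_\theta)$. The sets $V_\theta+B_1$ lie in $B_{n-1}$ and cover each point at most $k$ times. Summing gives $k(n-1)^d\ge(1+1/\tau)^d(n-2)^d$. ∎

**Proof of Proposition 2.** (a) We use the standard integrality gap example for set cover. Let $\mathcal Z=\mathbb F_2^d\setminus\{0\}$, $\Theta=\mathbb F_2^d$ and $\mathcal G(D)=\{\theta:\langle\theta,z_1\rangle=1\}$. A uniform output is useful and $0$-DP. It has $\gamma=1/|\mathcal Z|$ for exact reconstruction under the uniform prior.

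As $z_1$ varies, the outputs of an always acceptable deterministic mechanism must span $\mathbb F_2^d$. Otherwise some nonzero $z_1$ would be orthogonal to all of them. There are thus at least $d$ outputs, and guessing one preimage of each succeeds with probability at least $d/|\mathcal Z|$.

(b) Let $\mathcal G(D)$ be the set of records in $D$. Publishing a uniformly chosen record is $(0,1/n)$-DP. If $A$ is always acceptable and $D$ is uniform, then some $i$ has $\mathbb P[A(D)=z_i]\ge1/n$. By Lemma 1 this probability is at most $k/|\mathcal Z|$. ∎

**Proof of Proposition 3.** Let $N$ be a public product of two random primes of equal length, both congruent to 3 modulo 4. Let $P_0$ be uniform on the squares in $\mathbb Z_N^*$, and $P_1$ uniform on their negatives. The assumption states that no polynomial-time algorithm given $N$ distinguishes $P_0$ from $P_1$ with non-negligible advantage.

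Records and outputs belong to the union of these two classes. An output is acceptable if its class occurs in $D$. The DP mechanism multiplies a uniformly chosen record by a uniform square, and negates the result with probability $1/4$. Its output is uniform within each class. Each class has probability at least $1/4$, which one record changes by at most $1/(2n)$. The mechanism is therefore $(2/n)$-DP, and it is acceptable with probability at least $3/4$.

Suppose a seeded mechanism $A_\omega$ had both stated properties. Draw $\omega$ and a uniform position $i$. Draw the records before $i$ from $P_1$ and those after $i$ from $P_0$. Given these choices, let $\mu_j$ be the law of $A_\omega(D_Z)$ for $Z\sim P_j$.

The output is a square with probability at least $2/3$ when all records come from $P_0$, and at most $1/3$ when all come from $P_1$. Telescoping over $i$ gives $\mathbb E\|\mu_0-\mu_1\|_1\ge2/(3n)$. Both laws are supported on one set of size at most $k$, so $\mathbb E\|\mu_0-\mu_1\|_2^2\ge4/(9n^2k)$.

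Given a challenge $z$, compute $\theta=A_\omega(D_z)$ and independent samples $\theta_0\sim\mu_0$ and $\theta_1\sim\mu_1$. Accept with probability $\frac12(1+\mathbf 1[\theta=\theta_0]-\mathbf 1[\theta=\theta_1])$. The acceptance probabilities under $P_0$ and $P_1$ differ by $\frac12\mathbb E\|\mu_0-\mu_1\|_2^2\ge2/(9n^2k)$, which contradicts the assumption. ∎
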